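# Sharp regularization-explicit stochastic regularity for optimal control problems constrained by Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of velocity and pressure in a Stokes flow with random viscosity and random Neumann data. The distributed control is unconstrained, depends on the realization, and is penalized by a parameter $\alpha\in(0,1]$. For a spatially constant viscosity, Chen, Quarteroni and Rozza proved that the optimal solution is analytic in a complex region whose width in the viscosity variables is $O(\alpha)$. We remove this dependence on $\alpha$, and we extend the result to viscosity fields that are bounded above and away from zero. On any bounded Lipschitz domain, the radius of analyticity about a constant viscosity, measured in the Hölder norm of exponent $s\in[0,1]$, has the exact order $\alpha^{\max\{0,(1-2s)/4\}}$. It is therefore uniform in $\alpha$ if and only if $s\ge1/2$. The regularity estimates also hold for inf-sup stable Lagrange finite elements, uniformly in the mesh size. For inputs that are sufficiently summable in the Hölder norm of exponent $1/2$, they give a collocation error bound whose rate and constant depend neither on $\alpha$ nor on the stochastic dimension.

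**Key words.** uncertainty quantification, stochastic optimal control, Stokes equations, stochastic regularity, regularization parameter, error estimate

**AMS subject classifications.** 49N10, 35Q35, 35R60, 65N30, 41A25

## 1. Introduction

When the coefficients of a controlled partial differential equation are uncertain, the optimal state and control become functions of many random variables. Collocation and reduced basis methods approximate these functions from a few deterministic solves, and their a priori analysis rests on the size of the complex region to which the solution extends analytically. In tracking problems the regularization parameter $\alpha$ is usually small. It is therefore important to know whether this region survives as $\alpha\to0$.

Chen, Quarteroni and Rozza [5] considered the tracking of velocity and pressure in Stokes flow with a random, spatially constant viscosity $\nu(y)$. Their Theorems 4.1 and 4.2, on which their error analysis is built, bound the derivative of order $\mathbf k$ of the optimal solution by a multiple of $|\mathbf k|!\,(r_*\mathbf r)^{\mathbf k}$ for any $r_*>1/\log2$. The hypothesis on the viscosity is

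$$C_{\alpha,\beta}\,|\partial_y^{\mathbf k}\nu(y)|/\nu(\bar y)\le\mathbf r^{\mathbf k},\tag{1.1}$$

where $\bar y$ is a reference point. The stability constant $C_{\alpha,\beta}$ grows like $1/\alpha$; see (3.16), (3.23) and (4.1) in [5]. Thus the guaranteed width of the analytic region and the guaranteed collocation rates are $O(\alpha)$, and the prefactor is of order $1/\alpha$.

Several related results are available. Building on [8], Kunoth and Schwab [9] proved analyticity and dimension-independent polynomial approximation rates for elliptic and parabolic control problems. The theories in [3, 6, 7] give such rates for parametric saddle point problems and general holomorphic maps. Applied to our problem, they need a stability bound or a region of holomorphy as input, and do not determine how it depends on $\alpha$. Closest to our question is the work of Chen and Ghattas [4] on scalar elliptic control. They use a weighted norm in which the optimality system is coercive uniformly in the regularization. Parameter-robust norms for real coefficients were developed for preconditioning by Schöberl and Zulehner [11] and, for velocity tracking in Stokes flow, by Zulehner [14]. Our results show that the uniform coercivity argument has no counterpart for general bounded viscosities once the pressure is tracked.

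In this paper we determine the dependence on $\alpha\in(0,1]$ for unconstrained controls and viscosities bounded above and away from zero. Put

$$\sigma(s)=\max\{0,(1-2s)/4\},\qquad0\le s\le1.$$

Our contributions are the following.

1. For the model of [5], their Theorems 4.1 and 4.2 remain true when (1.1) is replaced by $|\partial_y^{\mathbf k}\nu(y)|/\nu(y)\le\mathbf r^{\mathbf k}$. The threshold $1/\log2$ is unchanged and is now optimal. In the norm of [5], the prefactor drops from order $\alpha^{-1}$ to $O(\alpha^{-1/4})$.
2. The same bounds, with a larger $r_*$ independent of $\alpha$, hold for viscosity fields. Here $\partial_y^{\mathbf k}\nu/\nu$ is measured in a norm that controls its oscillation over distances $\sqrt\alpha$ (Theorems 4.1 and 4.2).
3. About a constant viscosity, the radius of analyticity in $C^{0,s}$ has the exact order $\alpha^{\sigma(s)}$ (Theorem 5.1). The upper bound comes from actual singularities of the optimal solution.
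4. The regularity estimates pass to stable finite element solutions. Under a summability condition on the inputs, the collocation term of the global error is bounded independently of $\alpha$, the mesh and the stochastic dimension (Theorem 6.2).

The weight $\alpha^{1/4}$ in our norms comes from [11, 14]. The key step here is to test the state equation with the adjoint velocity times a mollified phase factor of the complex viscosity. For the singularities we use the classical Birman–Schwinger reduction, and for finite elements the superapproximation idea of Nitsche and Schatz [10]. Spence and Wunsch [12] studied the analogous question for the Helmholtz equation at high frequency.

Section 2 states the problem and section 3 proves stability for complex viscosities. Stochastic regularity is established in section 4 and its sharpness in section 5. Section 6 contains the error estimates, and section 7 some concluding remarks.

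## 2. Problem statement

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz domain. Its boundary consists of a Dirichlet part $\partial D_D$ of positive measure and a Neumann part $\partial D_N$. All function spaces are complexified. We write $\|\cdot\|$ for the $L^2$ norm and $(\cdot,\cdot)$ for the **bilinear** $L^2$ pairing, without conjugation. Set

$$V=\{v\in H^1(D)^d:v=0\text{ on }\partial D_D\},\qquad H=L^2(\partial D_N)^d.$$

As in [5], $Q$ is the space $L^2_0(D)$ of functions with zero mean, so that for some $\beta>0$

$$\sup_{0\ne v\in V}\frac{|(q,\operatorname{div}v)|}{\|\nabla v\|}\ge\beta\|q\|\qquad\forall q\in Q.\tag{2.1}$$

We also allow $Q=L^2(D)$ whenever (2.1) holds for it. Let $V_0=\{v\in V:(q,\operatorname{div}v)=0\ \forall q\in Q\}$. Elements of $V_0$ have constant divergence, which is zero if $Q=L^2(D)$. The multiplicative trace inequality [1] and Poincaré's inequality give

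$$\Big|\int_D\operatorname{div}v\Big|\le C\|v\|^{1/2}\|\nabla v\|^{1/2}\qquad\forall v\in V.\tag{2.2}$$

Throughout, constants may depend on $D$, $\partial D_D$ and $\beta$, but never on $\alpha$.

### 2.1. Stochastic Stokes equations

For each realization $y$, the state $\{u,p\}\in V_0\times Q$ driven by $f\in L^2(D)^d$ solves

$$(\nu(y)\nabla u,\nabla v)-(p,\operatorname{div}v)=(f,v)+(\mathbf h(y),v)_{\partial D_N}\qquad\forall v\in V.\tag{2.3}$$

**Assumption 1.** *There are constants such that $0<\nu_{\min}\le\nu(x,y)\le\nu_{\max}<\infty$ for every $y$ and almost every $x\in D$.*

**Assumption 2.** *The random vector $y$ ranges over a product $\Gamma\subset\mathbb R^N$ of nondegenerate intervals. The maps $\nu:\Gamma\to L^\infty(D)$ and $\mathbf h:\Gamma\to H$ are real and infinitely differentiable, and $\mathbb E\|\mathbf h\|_H^2<\infty$.*

### 2.2. Constrained optimal control problem

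Given real targets $u_d\in L^2(D)^d$ and $p_d\in Q$, and $0<\alpha\le1$, we minimize

$$\mathcal J(u,p,f)=\tfrac12\,\mathbb E\big[\|u-u_d\|^2+\|p-p_d\|^2+\alpha\|f\|^2\big]\tag{2.4}$$

subject to (2.3). The control ranges over all square integrable random fields, which is the case described by the optimality system (3.4) of [5]. The problem then splits into one strictly convex problem for each $y$.

## 3. Saddle point formulation

### 3.1. Optimality system

Let $w$ and $p^a$ be the adjoint velocity and pressure. The optimal solution $U=\{u,p,f,w,p^a\}\in V\times Q\times L^2(D)^d\times V\times Q$ is characterized [5, 13] by $u\in V_0$, equation (2.3), and

$$\begin{aligned}(\nu\nabla w,\nabla v)-(p^a,\operatorname{div}v)+(u,v)&=(u_d,v)&&\forall v\in V,\\(p-\operatorname{div}w,q)&=(p_d,q)&&\forall q\in Q,\\\alpha f&=w.\end{aligned}\tag{3.1}$$

These equations make sense for every complex $\nu\in L^\infty(D)$. We set $\ell=\alpha^{1/4}$ and

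$$|||U|||^2=\|u\|^2+\ell^2\|\nabla u\|^2+\|p\|^2+\alpha\|f\|^2+\|\nabla w\|^2+\|p^a\|^2.$$

The norm used in [5] has no weight on $\nabla u$, so it is at most $C\alpha^{-1/4}|||U|||$.

We eliminate $f$ and $p^a$ and admit general right-hand sides. For $\{u,p,w\}\in X:=V_0\times Q\times V$, we write $\mathcal K(\nu)\{u,p,w\}=\{\mathcal F,\mathcal G,g\}\in Y:=V'\times V_0'\times Q$ when

$$(\nu\nabla u,\nabla v)-(p,\operatorname{div}v)-\ell^{-4}(w,v)=\mathcal F(v)\qquad\forall v\in V,\tag{3.2}$$

$$(\nu\nabla w,\nabla v)+(u,v)=\mathcal G(v)\qquad\forall v\in V_0,\tag{3.3}$$

$$(p-\operatorname{div}w,q)=(g,q)\qquad\forall q\in Q.\tag{3.4}$$

Define

$$\|v\|_{\rm st}^2=\|v\|^2+\ell^2\|\nabla v\|^2,\qquad\|v\|_{\rm ad}^2=\ell^{-4}\|v\|^2+\|\nabla v\|^2.$$

The squared norm on $X$ is $\|u\|_{\rm st}^2+\|p\|^2+\|w\|_{\rm ad}^2$. In $Y$, we measure $\mathcal F$ in the dual norm of $\|\cdot\|_{\rm ad}$, $\mathcal G$ in the dual norm of $\|\cdot\|_{\rm st}$, and $g$ in $L^2$.

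The optimality system corresponds to $\mathcal F=(\mathbf h,\cdot)_{\partial D_N}$, $\mathcal G=(u_d,\cdot)$ and $g=p_d$. The pressure $p^a$ is recovered from (3.1) by (2.1). Hence bounds on $\|\mathcal K(\nu)^{-1}\|$ and $\|\nu\|_\infty$ imply

$$|||U|||\le C\big(\|u_d\|+\|p_d\|+\|\mathbf h\|_H\big).\tag{3.5}$$

Since $\mathcal K(\nu)$ is affine in $\nu$, both $\mathcal K(\nu)^{-1}$ and $U$ are holomorphic in $\nu$ wherever the inverse exists.

**LEMMA 3.1.** *If $\operatorname{ess\,inf}\operatorname{Re}\nu>0$, then $\mathcal K(\nu)$ is a Fredholm operator of index zero. If, moreover, it is not invertible, then the real data $\{u_d,p_d,\mathbf h\}$ for which the optimality system is solvable lie in a proper closed subspace.*

*Proof.* Delete the compact term $\ell^{-4}(w,v)$. Then (3.2) is a Stokes problem for $\{u,p\}$, and (3.3)–(3.4) is a Stokes problem for $w$ with prescribed divergence. Both are uniquely solvable by the Lax–Milgram lemma and (2.1), as in [2]. This proves the first claim.

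If $\mathcal K(\nu)$ is not invertible, it has a kernel element $\{u_0,p_0,w_0\}\ne0$, and (3.2) shows that $\{u_0,p_0\}\ne0$. Test (3.2), (3.3), (3.4) with $w_0,u_0,p_0$ and add. The resulting bilinear form on $X\times X$ is symmetric, so solvability forces

$$(u_d,u_0)+(p_d,p_0)+(\mathbf h,w_0)_{\partial D_N}=0.$$

This is a nontrivial continuous linear condition on the data. ∎

### 3.2. Stability estimates for complex viscosity

For $\delta\in L^\infty(D)$ define

$$[\delta]_\alpha=\alpha^{-1/4}\operatorname*{ess\,sup}_{x,x'\in D,\ |x-x'|\le\sqrt\alpha}|\delta(x)-\delta(x')|,\qquad\|\delta\|_\alpha=\|\delta\|_\infty+[\delta]_\alpha.$$

For $0\le s\le1$, let

$$\|\delta\|_{C^{0,s}}=\|\delta\|_\infty+\operatorname*{ess\,sup}_{x\ne x'}\frac{|\delta(x)-\delta(x')|}{|x-x'|^s}.$$

In particular $C^{0,0}$ means $L^\infty(D)$ with an equivalent norm. Both norms are submultiplicative, and

$$\|\delta\|_\alpha\le\alpha^{-\sigma(s)}\|\delta\|_{C^{0,s}}.\tag{3.6}$$

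The following estimate restricts the phase of the viscosity and requires no smoothness of its modulus.

**THEOREM 3.2.** *Given $0<\nu_-\le\nu_+$ and $0<\kappa\le\pi/2$, there are constants $\mu_0,C>0$ with the following property. Let $\nu=|\nu|e^{i\theta}$ with $\nu_-\le|\nu|\le\nu_+$. Suppose that $\theta$ takes its values in an interval $[\theta_-,\theta_+]$ that contains $0$ and has length at most $\pi/2-\kappa$. If $[\theta]_\alpha\le\mu_0$, then $\mathcal K(\nu)$ is invertible and $\|\mathcal K(\nu)^{-1}\|_{Y\to X}\le C$.*

*Proof.* By Lemma 3.1, an a priori estimate suffices. Let $\{u,p,w\}$ solve (3.2)–(3.4). Denote its norm by $E$ and the norm of the right-hand side by $L$. Put

$$E_0^2=\|u\|^2+\|p\|^2+\ell^{-4}\|w\|^2,\qquad\mu=[\theta]_\alpha\le1.$$

We repeatedly use $\|\nabla u\|\le E/\ell$ and $\|w\|\le\ell^2E$.

*Step 1: the gradients.* We have $\operatorname{Re}\nu\ge\nu_-\sin\kappa$. Take $v=\ell^2\bar u$ in (3.2). Since $\ell^2\|u\|_{\rm ad}\le E$,

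$$\nu_-\sin\kappa\;\ell^2\|\nabla u\|^2\le\ell^{-2}\|w\|\|u\|+LE\le E_0^2+LE.$$

By (2.1) and (3.4), there is $w_1\in V$ with $w-w_1\in V_0$ and $\|\nabla w_1\|\le C\|p-g\|$. Testing (3.3) with the conjugate of $w-w_1$ gives

$$\|\nabla(w-w_1)\|\le C(\|\nabla w_1\|+\|u\|+L).$$

Thus $E^2\le C(E_0^2+L^2+LE)$, and so

$$E\le C(E_0+L).\tag{3.7}$$

*Step 2: a phase multiplier.* Fix a smooth function $0\le\varphi\le1$ with compact support in the open unit ball and $\varphi(x)=1$ for $|x|\le1/2$. Set

$$\theta_1(x)=\frac{\int_D\varphi((x-x')/\ell^2)\,\theta(x')\,dx'}{\int_D\varphi((x-x')/\ell^2)\,dx'},\qquad\lambda=e^{-2i\theta_1}.$$

As $D$ is Lipschitz, the denominator is at least $C^{-1}\ell^{2d}$. Hence the normalized kernel has integral one, and its $x$-gradient has integral zero and $L^1$ norm at most $C\ell^{-2}$. On its support, $|\theta(x')-\theta(x)|\le\mu\ell$. It follows that

$$\|\lambda-e^{-2i\theta}\|_\infty\le2\mu\ell,\qquad\|\nu\lambda-\bar\nu\|_\infty\le C\mu\ell,\qquad\|\nabla\lambda\|_\infty\le C\mu/\ell.\tag{3.8}$$

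Let $v=\lambda\bar w\in V$. Then

$$\|\nabla v-\lambda\nabla\bar w\|\le C\mu\ell^{-1}\|w\|\le C\mu\ell E,\qquad\|v\|_{\rm ad}\le CE.\tag{3.9}$$

*Step 3: testing (3.2) with $v$.* For the viscous term we use (3.8) and (3.9), and then the conjugate of (3.3) tested with $\bar u$:

$$(\nu\nabla u,\nabla v)=(\bar\nu\nabla u,\nabla\bar w)+O(\mu E^2)=-\|u\|^2+O(\mu E^2+LE).$$

For the pressure term, let $p_\lambda=\lambda p-c\in Q$. Here $c=0$ if $Q=L^2(D)$, and $c$ is the mean of $\lambda p$ otherwise. In the second case $p$ has zero mean, so Poincaré's inequality for $\lambda$ gives $|c|\le C\mu E/\ell$. By (2.2), $|\int_D\operatorname{div}\bar w|\le C\ell E$. In both cases $\|p_\lambda\|\le\|p\|$ and $(p_\lambda,\bar p)=\int_D\lambda|p|^2$. Therefore (3.9) and the conjugate of (3.4) yield

$$(p,\operatorname{div}v)=(p_\lambda,\operatorname{div}\bar w)+O(\mu E^2)=\int_D\lambda|p|^2+O(\mu E^2+LE).$$

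Finally, $(w,v)=\int_D\lambda|w|^2$ and $|\mathcal F(v)|\le CLE$. We insert these relations in (3.2) and replace $\lambda$ by $e^{-2i\theta}$, using (3.8), to obtain

$$\Big|\,\|u\|^2+\int_De^{-2i\theta}\big(|p|^2+\ell^{-4}|w|^2\big)\Big|\le C(\mu E^2+LE).\tag{3.10}$$

*Step 4: conclusion.* For every $t\in[\theta_-,\theta_+]$, and in particular for $t=0$, we have $\operatorname{Re}e^{i(\theta_-+\theta_+-2t)}\ge\sin\kappa$. Multiplying the expression inside the modulus in (3.10) by $e^{i(\theta_-+\theta_+)}$ and taking real parts, we find $E_0^2\sin\kappa\le C(\mu E^2+LE)$. With (3.7), this gives $E^2\le C(\mu E^2+LE+L^2)$. Hence $E\le CL$ if $\mu_0$ is small enough. ∎

**COROLLARY 3.3.** *There are $\rho\in(0,1/2]$ and $C$, depending on $\nu_{\min}$ and $\nu_{\max}$, such that*

$$\|\mathcal K(\nu_0(1+\delta))^{-1}\|\le C$$

*for every real measurable $\nu_0$ with values in $[\nu_{\min},\nu_{\max}]$ and every complex $\delta$ with $\|\delta\|_\alpha\le\rho$. For constant $\delta$, any $\rho<1$ is admissible, with $C$ depending also on $\rho$.*

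*Proof.* The phase is $\theta=\arg(1+\delta)$. If $\|\delta\|_\infty\le1/2$, then $|\theta|\le\pi/6$ and $[\theta]_\alpha\le2[\delta]_\alpha$. So Theorem 3.2 applies with $\kappa=\pi/6$ when $\rho$ is small. If $\delta$ is constant, then $[\theta]_\alpha=0$, and the interval between $0$ and $\theta$ has length at most $\arcsin\rho<\pi/2$. ∎

## 4. Stochastic regularity

We use the usual notation for multi-indices $\mathbf k\in\mathbb N_0^N$.

**Assumption 3.** *There are $\mathbf r\in(0,\infty)^N$ and a continuous function $M(y)\ge\|u_d\|+\|p_d\|+\|\mathbf h(y)\|_H$ such that, for all $y\in\Gamma$ and $\mathbf k\ne0$,*

$$\Big\|\frac{\partial_y^{\mathbf k}\nu(y)}{\nu(y)}\Big\|_\alpha\le\mathbf r^{\mathbf k},\qquad\|\partial_y^{\mathbf k}\mathbf h(y)\|_H\le M(y)\,|\mathbf k|!\,\mathbf r^{\mathbf k}.\tag{4.1}$$

*Example 1.* If $\nu$ does not depend on $x$, the first condition reads $|\partial_y^{\mathbf k}\nu|/\nu\le\mathbf r^{\mathbf k}$ and does not involve $\alpha$. For $\mathbf h=\mathbf h_0+\sum_ny_n\mathbf h_n$, the second condition holds if $M\ge1$ and $r_n\ge\|\mathbf h_n\|_H$.

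*Example 2.* Let $\Gamma$ be bounded and $\nu=\nu_0\exp(\sum_ny_n\psi_n)$, with $\nu_0$ merely measurable. By submultiplicativity and (3.6), the first condition holds if $r_n\ge\alpha^{-\sigma(s)}\|\psi_n\|_{C^{0,s}}$. For $\nu=\nu_0+\sum_ny_n\psi_n$, the same is true with the additional factor $\sup_y\|1/\nu(y)\|_{C^{0,s}}$, when this is finite. For $s\ge1/2$, these rates are independent of $\alpha$.

**THEOREM 4.1.** *Let Assumptions 1–3 hold, and let $r_*>1/\log(1+\rho/e)$, with $\rho$ from Corollary 3.3. If $\nu$ does not depend on $x$, it suffices that $r_*>1/\log2$. Then*

$$|||\partial_y^{\mathbf k}U(y)|||\le C\,M(y)\,|\mathbf k|!\,(r_*\mathbf r)^{\mathbf k}\qquad\forall y\in\Gamma,\ \mathbf k\in\mathbb N_0^N.\tag{4.2}$$

*The constant $C$ depends on $\nu_{\min}$, $\nu_{\max}$ and $r_*$, but not on $\alpha$, $N$, $\mathbf r$, $\mathbf k$ or $y$.*

*Proof.* Fix $y$. Let $\Phi(\delta)$ be the linear operator taking the data $\{u_d,p_d,\mathbf h\}$ to the solution $U$ for the viscosity $\nu(y)(1+\delta)$. By Corollary 3.3 and (3.5), $\Phi$ is holomorphic and bounded by $C$ on $\|\delta\|_\alpha\le\rho$.

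Apply Cauchy's estimate to $\Phi(z_1\delta_1+\dots+z_j\delta_j)$ on the polydisc $|z_i|\le\rho/(j\|\delta_i\|_\alpha)$. Since $j^j\le e^jj!$, we get

$$\frac1{j!}\|\Phi^{(j)}(0)[\delta_1,\dots,\delta_j]\|\le C\vartheta^{-j}\prod_{i=1}^j\|\delta_i\|_\alpha\tag{4.3}$$

with $\vartheta=\rho/e$. If $\nu$ does not depend on $x$, only constant $\delta_i$ are needed, and the one-variable Cauchy estimate gives (4.3) for any $\vartheta<1$. In either case we can arrange that $1/r_*<\log(1+\vartheta)$.

Put $t=\sum_nr_n\zeta_n$. By (4.1), the Taylor series $\delta(\zeta)$ of $\nu(y+\zeta)/\nu(y)-1$ is majorized, coefficient by coefficient, by $e^t-1$. The Taylor series $\mathbf d(\zeta)$ of $\{u_d,p_d,\mathbf h(y+\zeta)\}$ is majorized by $M(y)/(1-t)$. Taylor's remainder formula and (4.1) show that both series represent their functions when $y+\zeta\in\Gamma$ and $\sum_nr_n|\zeta_n|<1$.

By (4.3), the series of $U(y+\zeta)=\Phi(\delta(\zeta))\mathbf d(\zeta)$ is majorized by $CM(y)\psi(t)$, where

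$$\psi(t)=\frac1{1-t}\cdot\frac1{1-(e^t-1)/\vartheta}.$$

This function is holomorphic for $|t|<\log(1+\vartheta)$ and has nonnegative Taylor coefficients. Its $j$-th coefficient is therefore at most $\psi(1/r_*)r_*^j$. Since $\partial_\zeta^{\mathbf k}t^{|\mathbf k|}=|\mathbf k|!\,\mathbf r^{\mathbf k}$, estimate (4.2) follows. ∎

Define the complex regions

$$\Sigma_y=\Big\{z\in\mathbb C^N:r_*\sum_{n=1}^Nr_n|z_n-y_n|<1\Big\},\qquad\Sigma=\bigcup_{y\in\Gamma}\Sigma_y.$$

**THEOREM 4.2.** *Under the hypotheses of Theorem 4.1, $U$ extends holomorphically to $\Sigma$, and $|||U(z)|||\le CM(y)$ on $\Sigma_y$.*

*Proof.* For $z\in\Sigma_y$ we have $\|\delta(z-y)\|_\alpha\le e^{1/r_*}-1<\vartheta$. Hence $\Phi(\delta(z-y))\mathbf d(z-y)$ is holomorphic on $\Sigma_y$, is bounded by $CM(y)$, and equals $U$ on $\Sigma_y\cap\Gamma$.

If $\Sigma_y$ meets $\Sigma_{y'}$, their intersection is convex and contains $(y+y')/2$. It therefore contains a nonempty subset of $\Gamma$ that is open in $\mathbb R^N$. The two extensions agree by the identity theorem. ∎

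## 5. Sharpness of the analytic region

Fix a constant $\nu_0>0$. Constants in this section may depend on $\nu_0$ and $s$. Let $R_s(\alpha)$ be the supremum of all $R$ such that, for all real data, the map $\delta\mapsto U(\nu_0+\delta)$ extends holomorphically from a neighbourhood of $0$ to the complex ball $\|\delta\|_{C^{0,s}}<R$.

**THEOREM 5.1.** (i) *For $0\le s\le1$ and $0<\alpha\le1$,*

$$C^{-1}\alpha^{\sigma(s)}\le R_s(\alpha)\le C\alpha^{\sigma(s)}.$$

(ii) *Let $0<s<1/2$. There are a real field $m\in C^{0,s}$ with $\|m\|_\infty\le\nu_0/2$, fixed real data, and a geometric sequence $\alpha_j\to0$ with the following property. For $\nu(y)=\nu_0+ym$, $y\in[-1,1]$, and $\alpha=\alpha_j$, the Taylor series of $U$ at $y=0$ has radius of convergence between $C^{-1}\alpha_j^{\sigma(s)}$ and $C\alpha_j^{\sigma(s)}$.*

We may assume that $0\in D$. Let $D_\ell=\{|x|<\ell\}$, with $\ell$ small. The singularities are produced by the field

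$$m_\alpha(x)=\varphi(x/\ell)\cos(x_1/\ell^2),\qquad\|m_\alpha\|_\infty\le1,\quad\|\nabla m_\alpha\|_\infty\le C\ell^{-2}.\tag{5.1}$$

### 5.1. Reduction to Fourier multipliers

Let $\mathcal H=L^2(D_\ell)^{d\times d}$, with elements extended by zero. Define $J:\mathcal H^2\to Y$ and $W:X\to\mathcal H^2$ by

$$J(F,G)=\{(F,\nabla\,\cdot\,),\ \ell(G,\nabla\,\cdot\,),\ 0\},\qquad W\{u,p,w\}=(\ell\nabla u,\nabla w)|_{D_\ell},$$

where $(F,\nabla\,\cdot\,)$ is the functional $v\mapsto(F,\nabla v)$. Both operators are bounded uniformly in $\ell$, and

$$\mathcal K(\nu+\zeta\ell m_\alpha)=\mathcal K(\nu)+\zeta Jm_\alpha W.$$

When $\mathcal K(\nu)$ is invertible, put $\mathcal R(\nu)=W\mathcal K(\nu)^{-1}J$. For bounded operators, $I+T_1T_2$ is invertible exactly when $I+T_2T_1$ is. Hence

$$\mathcal K(\nu+\zeta\ell m_\alpha)\text{ is invertible}\iff I+\zeta\mathcal R(\nu)m_\alpha\text{ is invertible}.\tag{5.2}$$

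For $\xi\ne0$, let $e=\xi/|\xi|$ and $\Pi=I-e\otimes e$. The maps $P_eG=(\Pi Ge)\otimes e$ and $P'_eF=(e\cdot Fe)\,e\otimes e$ are orthogonal projections on matrices. Let $A$ and $B$ be the compressions to $\mathcal H$ of the Fourier multipliers

$$\frac{\ell^2|\xi|^2}{1+\nu_0^2\ell^4|\xi|^4}P_e\qquad\text{and}\qquad\frac{\ell^4|\xi|^2}{1+\ell^4|\xi|^2}P'_e,$$

respectively. They are self-adjoint, nonnegative and uniformly bounded.

**LEMMA 5.2.** *Let $\mathcal R_0(F,G)=(AG,-BF)$. For small $\ell$, $\|\mathcal R(\nu_0)-\mathcal R_0\|\le C\ell^{1/2}$.*

*Proof.* Let $\|F\|+\|G\|\le1$. On $\mathbb R^d$, consider the system $\operatorname{div}u=0$,

$$\begin{aligned}-\nu_0\Delta u+\nabla\operatorname{div}w-\ell^{-4}w&=-\operatorname{div}F,\\-\nu_0\Delta w+\nu_0\nabla\operatorname{div}w+\nabla q+u&=-\ell\operatorname{div}G.\end{aligned}\tag{5.3}$$

With $t=\nu_0|\xi|^2$, substitution shows that it is solved by $\hat q=-\ell\,e\cdot\hat Ge$ and

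$$\hat u=-\frac{i\,\Pi(\alpha t\hat F+\ell\hat G)\xi}{1+\alpha t^2},\qquad\hat w=\frac{i\alpha\,\Pi(\hat F-\ell t\hat G)\xi}{1+\alpha t^2}+\frac{i\alpha(I-\Pi)\hat F\xi}{1+\alpha|\xi|^2}.$$

Moreover, $u=\operatorname{div}\Psi$ for the antisymmetric matrix field given by $\hat\Psi=-i(\hat u\otimes\xi-\xi\otimes\hat u)/|\xi|^2$. We have $|\xi|^j/(1+\alpha t^2)\le C\ell^{-j}$ for $0\le j\le4$, and $|\xi|^j/(1+\alpha|\xi|^2)\le\ell^{-2j}$ for $0\le j\le2$. These bounds give

$$\|\Psi\|+\|q\|\le C\ell,\qquad\|\Psi\|_{H^2}\le C/\ell,\qquad\|w\|\le C\ell^2,\qquad\|w\|_{H^1}\le C.\tag{5.4}$$

They also show that the contribution of $F$ to $\ell\nabla u$, and that of the first summand of $\hat w$ to $\nabla w$, are $O(\ell)$ in $L^2$. On $D_\ell$ the remaining contributions are exactly $AG$ and $-BF$. Thus

$$\|(\ell\nabla u,\nabla w)|_{D_\ell}-\mathcal R_0(F,G)\|\le C\ell.\tag{5.5}$$

Fix $\chi\in C_c^\infty(D)$ equal to $1$ near $0$. Set

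$$\tilde u=\operatorname{div}(\chi\Psi),\qquad\tilde w=\chi w,\qquad\tilde p=\operatorname{div}\tilde w.$$

By antisymmetry, $\operatorname{div}\tilde u=0$. So $\{\tilde u,\tilde p,\tilde w\}\in X$, and (3.4) holds with $g=0$. For small $\ell$, $\chi=1$ near $\overline{D_\ell}$. We estimate the residual of this triple for the load $J(F,G)$, writing $[T,\chi]=T\chi-\chi T$.

By (5.3), the residual in (3.2) is $(g_1,v)$, where

$$g_1=-\nu_0[\Delta\operatorname{div},\chi]\Psi+[\nabla\operatorname{div},\chi]w.$$

The commutators have orders two and one. By (5.4), $|(g_1,v)|\le C\ell^{-1}\|v\|\le C\ell\|v\|_{\rm ad}$.

For $v\in V_0$, the residual in (3.3) is $(g_2,v)+(\nu_0\tilde p+\chi q,\operatorname{div}v)$, where

$$g_2=\nu_0[-\Delta+\nabla\operatorname{div},\chi]w+q\nabla\chi+\Psi\nabla\chi.$$

This commutator has order one and compactly supported coefficients. One integration by parts gives

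$$|(g_2,v)|\le C\|w\|\|v\|_{H^1}+C\ell\|v\|\le C\ell\|v\|_{\rm st}.$$

Next, $(\tilde p,\operatorname{div}v)=0$ because $\tilde p\in Q$. Finally, $\operatorname{div}v$ is a constant, of modulus at most $C\ell^{-1/2}\|v\|_{\rm st}$ by (2.2). Hence $|(\chi q,\operatorname{div}v)|\le C\ell^{1/2}\|v\|_{\rm st}$.

The residual is therefore $O(\ell^{1/2})$ in $Y$. By Theorem 3.2, the triple differs from $\mathcal K(\nu_0)^{-1}J(F,G)$ by $O(\ell^{1/2})$ in $X$. Since $\tilde u=u$ and $\tilde w=w$ on $D_\ell$, estimate (5.5) completes the proof. ∎

### 5.2. Construction of singularities

**LEMMA 5.3.** *There are a closed disc $Z\subset\mathbb C$ and a constant $M_0$ such that, for all small $\ell$, the operator $T_0(\zeta)=I+\zeta\mathcal R_0m_\alpha$ satisfies $\|T_0(\zeta)^{-1}\|\le M_0$ on $\partial Z$ and fails to be invertible at an interior point $\zeta_\ell$ of $Z$.*

*Proof.* Write $m=m_\alpha$ and $S_\ell=A^{1/2}mBmA^{1/2}\ge0$. The block operator

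$$T_0(\zeta)=\begin{pmatrix}I&\zeta Am\\-\zeta Bm&I\end{pmatrix}$$

has Schur complement $I+\zeta^2AmBm$. This is invertible exactly when $I+\zeta^2S_\ell$ is, and its inverse is then

$$I-\zeta^2A^{1/2}(I+\zeta^2S_\ell)^{-1}A^{1/2}mBm.$$

It is thus enough to prove the assertions for $I+\zeta^2S_\ell$.

Rescale $D_\ell$ to the unit ball by a unitary dilation. Then $A$ becomes independent of $\ell$, and it is compact because it maps $L^2$ boundedly into $H^2$. The field $m$ becomes $\varphi(x)\cos(x_1/\ell)$. The symbol of $B$ becomes $\mathfrak b(\ell\xi)$, where $\mathfrak b(\xi)=|\xi|^2(1+|\xi|^2)^{-1}P'_{\xi/|\xi|}$.

Let $e_1$ be the first coordinate vector. For each $\xi$, $\mathfrak b(\pm e_1+\ell\xi)\to\frac12P'_{e_1}$ as $\ell\to0$. Writing the cosine as a sum of two exponentials and using dominated convergence, we get

$$\|B(mF)-\tfrac12mP'_{e_1}F\|\to0\qquad\text{for each fixed }F.$$

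Since $m^2\to\varphi^2/2$ weakly-$*$ in $L^\infty$, the operators $mBm$ converge to $\frac14\varphi^2P'_{e_1}$ in the weak operator topology. As $A^{1/2}$ is compact, it follows that

$$S_\ell\to S_0:=\tfrac14A^{1/2}\varphi^2P'_{e_1}A^{1/2}\qquad\text{in operator norm}.$$

To see that $S_0\ne0$, observe that

$$|P_e(e_1\otimes e_1)|^2=(e\cdot e_1)^2\big(1-(e\cdot e_1)^2\big)>0$$

for almost every $\xi$. By Plancherel's theorem, $A^{1/2}(\varphi\,e_1\otimes e_1)\ne0$. Hence $\|S_0\|=\frac14\|A^{1/2}\varphi P'_{e_1}\|^2>0$.

The number $\|S_0\|$ is an isolated eigenvalue of the compact nonnegative operator $S_0$. Choose a small disc $Z$ centred at $i\|S_0\|^{-1/2}$ such that $I+\zeta^2S_0$ is invertible on $\partial Z$. Norm convergence gives a uniform bound for $(I+\zeta^2S_\ell)^{-1}$ on $\partial Z$. For small $\ell$, the point $\zeta_\ell=i\|S_\ell\|^{-1/2}$ is interior to $Z$, and $I+\zeta_\ell^2S_\ell$ is not invertible. ∎

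**PROPOSITION 5.4.** *There are $\eta,\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$ and $m'\in L^\infty(D)$ satisfies $\ell\|m'\|_\alpha\le\eta$, then for some $\zeta\in Z$ the viscosity $\nu=\nu_0+\zeta\ell(m_\alpha+m')$ has $\operatorname{Re}\nu\ge\nu_0/2$ and $\mathcal K(\nu)$ is not invertible.*

*Proof.* For small $\eta$ and $\alpha_0$, the bound on $\operatorname{Re}\nu$ holds for all $\zeta\in Z$. By Corollary 3.3,

$$T(\zeta)=I+\zeta\mathcal R(\nu_0+\zeta\ell m')m_\alpha$$

is holomorphic near $Z$. The same corollary and the Schwarz lemma give $\|\mathcal R(\nu_0+\zeta\ell m')-\mathcal R(\nu_0)\|\le C\eta$ on $Z$. By Lemma 5.2, after decreasing $\eta$ and $\alpha_0$,

$$\|T(\zeta)-T_0(\zeta)\|\le C(\eta+\ell^{1/2})\le\frac1{4M_0}\qquad\forall\zeta\in Z.$$

Thus $\|T(\zeta)^{-1}\|\le2M_0$ on $\partial Z$. If $T$ were invertible throughout $Z$, the maximum principle would give the same bound at $\zeta_\ell$. A Neumann series would then invert $T_0(\zeta_\ell)$, contradicting Lemma 5.3. We conclude by (5.2). ∎

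*Proof of Theorem 5.1.* The lower bounds follow from Corollary 3.3 and (3.6). For the upper bounds, note that a holomorphic extension of $U$ to a ball or disc solves the optimality system there, by the identity theorem. It suffices to find viscosities for which this system has no solution.

(i) The space $V_0$ is infinite-dimensional and compactly embedded in $L^2(D)^d$, so it is not closed there. Choose a real $u_d$ in its $L^2$ closure but outside $V_0$. At $\nu=0$, equation (3.3) would force $u=u_d$, which is impossible. Hence $R_s(\alpha)\le\nu_0$. This settles the case $s\ge1/2$ and the case $\alpha>\alpha_0$.

In the remaining case, apply Proposition 5.4 with $m'=0$, and then Lemma 3.1. By (5.1), $\|m_\alpha\|_{C^{0,s}}\le C\ell^{-2s}$. Therefore

$$R_s(\alpha)\le\|\zeta\ell m_\alpha\|_{C^{0,s}}\le C\ell^{1-2s}=C\alpha^{\sigma(s)}.$$

(ii) For $a\ge2$, let $\varepsilon_j=a^{-j}$, $\alpha_j=\varepsilon_j^2$ and $m=\sum_{i\ge1}\varepsilon_i^sm_{\alpha_i}$. By (5.1),

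$$|m_{\alpha_i}(x)-m_{\alpha_i}(x')|\le C\min\{1,|x-x'|/\varepsilon_i\},$$

and summation shows that $m\in C^{0,s}$. For a given $j$, write $m=\varepsilon_j^s(m_{\alpha_j}+m')$. The same inequality gives

$$\alpha_j^{1/4}\|m'\|_{\alpha_j}\le C\varepsilon_j^{1/2-s}+C\sum_{n\ge1}\big(a^{-sn}+a^{-(1-s)n}\big),$$

with $C$ independent of $a$ and $j$. Fix $a$ so large that the right side is at most $\eta$ and $\alpha_j\le\alpha_0$ for all $j\ge1$.

Proposition 5.4 provides $z_j$ with $|z_j|\le C\varepsilon_j^{1/2-s}=C\alpha_j^{\sigma(s)}$ such that $\mathcal K(\nu_0+z_jm)$ is not invertible for $\alpha=\alpha_j$. By Lemma 3.1 and Baire's theorem, a single choice of real data makes all these systems unsolvable. Multiplying $m$ by a small constant ensures $\|m\|_\infty\le\nu_0/2$ and changes only $C$. ∎

**Remark 5.1.** The threshold $1/\log2$ in Theorem 4.1 cannot be lowered. Take $\Gamma=[-1,0]$, $\nu(y)=2-e^y$, $\mathbf h=0$, and $u_d$ as in part (i) of the proof. Assumption 3 holds with $r_1=1$. As $\nu(\log2)=0$, the Taylor series at $0$ has radius at most $\log2$.

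**Remark 5.2.** The loss for $s<1/2$ is caused by tracking the pressure. Without that term in (2.4), equation (3.4) becomes $w\in V_0$, and the argument of [4, Theorem 2.3] applies. Testing (3.2) with $\alpha\bar u$ and (3.3) with $\bar w$, the real part of the sum of the left sides is $\int_D\operatorname{Re}\nu\,(\alpha|\nabla u|^2+|\nabla w|^2)$. That system is invertible for every $\alpha$ whenever $\operatorname{ess\,inf}\operatorname{Re}\nu>0$.

## 6. Numerical approximation and error estimates

### 6.1. Finite element method

Let $D$ be a polytope with a shape-regular family of simplicial meshes that resolve $\partial D_D$. Let $V_h\subset V$ and $Q_h\subset Q$ be continuous Lagrange spaces of fixed degrees that satisfy (2.1) uniformly in $h$, such as stable Taylor–Hood pairs. As in [5], the discrete control space contains $V_h$, so that $\alpha f_h=w_h$. We denote by $U_h$ the Galerkin solution of the optimality system, with exact integration.

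**PROPOSITION 6.1.** *Corollary 3.3 and Theorems 4.1 and 4.2 hold for the discrete problem. The constants, including $\rho$, may depend on the degrees, the shape regularity and the discrete inf-sup constant, but not on $h$ or $\alpha$.*

*Proof.* We repeat the proof of Theorem 3.2 with the discrete kernel in place of $V_0$, and with $\mu=[\theta]_\alpha+\operatorname{osc}_D\theta$. This suffices for Corollary 3.3, where $\mu\le4\|\delta\|_\alpha$ in general and $\mu=0$ for constant $\delta$.

Steps 1 and 4 are unchanged. Let $I_h$ denote nodal interpolation of the relevant degree. For a finite element function $z$ and an element $K$ of diameter $h_K$,

$$\|I_h(\lambda z)-\lambda z\|_K+h_K\|\nabla I_h(\lambda z)-\lambda\nabla z\|_K\le C(\operatorname{osc}_K\lambda)\|z\|_K\le C\mu\min\{1,h_K/\ell\}\|z\|_K.\tag{6.1}$$

Indeed, the left side is unchanged when a constant is subtracted from $\lambda$. The first inequality then follows from scaling and equivalence of norms on polynomials. The second follows from (3.8) and $\operatorname{osc}_D\lambda\le2\mu$.

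Take $v=I_h(\lambda\bar w)$ and $p_\lambda=I_h(\lambda p)-c$, where $c$ is zero or the mean of $I_h(\lambda p)$, as before. By (6.1), the bounds (3.9), $|c|\le C\mu E/\ell$ and $\|p_\lambda\|\le CE$ hold. Moreover,

$$\ell^{-4}|(w,v-\lambda\bar w)|+|(I_h(\lambda p)-\lambda p,\bar p)|\le C\mu E^2.$$

The inverse inequality $h_K\|\nabla w\|_K\le C\|w\|_K$ gives

$$|(I_h(\lambda p)-\lambda p,\operatorname{div}\bar w)|\le C\mu\ell^{-1}\|p\|\|w\|\le C\mu E^2.$$

Thus each relation in Step 3 holds up to an additional $O(\mu E^2)$, and (3.10) follows. The discrete system is square, so the a priori estimate implies invertibility. The proofs in section 4 now apply without change. ∎

### 6.2. Global error estimate

Let $\Gamma=[-1,1]^N$. Fix a sequence of distinct nodes in $[-1,1]$ whose first $j$ terms have Lebesgue constant at most $j^\gamma$, for some $\gamma$ and all $j$. Each downward closed index set $\Lambda$ then defines a sparse interpolation operator $\mathcal I_\Lambda$ with $\#\Lambda$ nodes. We use the following theorem of Chkifa, Cohen and Schwab [6]; see also [7].

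> Let $(b_j)_{j\ge1}$ be positive with $\sum_jb_j^\tau<\infty$ for some $0<\tau<1$, and let $\varepsilon>0$. Let $\mathcal U$ be a Hilbert space valued map on $\Gamma$. Suppose that, whenever $\varrho_j>1$ and $\sum_j(\varrho_j-1)b_j\le\varepsilon$, the map $\mathcal U$ has a holomorphic extension, bounded by $M_1$, to a neighbourhood of the product of the filled Bernstein ellipses with parameters $\varrho_j$. Then there are downward closed sets $\Lambda_n$ with $\#\Lambda_n\le n$ and $\sup_\Gamma\|\mathcal U-\mathcal I_{\Lambda_n}\mathcal U\|\le CM_1n^{1-1/\tau}$. The constant depends only on $(b_j)$, $\tau$, $\varepsilon$ and $\gamma$.

Let $U_r(y)$ be any approximation of $U_h(y)$ at the nodes, for instance the reduced basis solution of [5]. Put $\mathcal E_h=|||U-U_h|||$ and $\mathcal E_r=|||U_h-U_r|||$.

**THEOREM 6.2.** *In the setting of section 6.1, let Assumptions 1–3 hold on $[-1,1]^N$ with $M(y)\le M$ and $r_j\le b_j$, where $\sum_{j\ge1}b_j^\tau<\infty$ for some $0<\tau<1$. Then there are downward closed sets $\Lambda_n$ with $\#\Lambda_n\le n$ such that*

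$$\sup_\Gamma|||U-\mathcal I_{\Lambda_n}U_r|||\le CMn^{1-1/\tau}+\sup_\Gamma\mathcal E_h+\mathbb L_n\max_{\rm nodes}\mathcal E_r,\tag{6.2}$$

*where $\mathbb L_n$ is the Lebesgue constant of $\mathcal I_{\Lambda_n}$. The same bound holds for the error in the expectation. Moreover, the Kolmogorov $n$-width of $\{U_h(y):y\in\Gamma\}$ in $|||\cdot|||$ is at most $CMn^{1-1/\tau}$. For a given sequence $(b_j)$, the constant $C$ is independent of $\alpha$, $h$ and $N$.*

*Proof.* Every point of the filled Bernstein ellipse with parameter $\varrho$ lies within distance $\varrho-1$ of $[-1,1]$. For $\varepsilon=1/(2r_*)$, all the products in the quoted theorem therefore lie in the open set $\Sigma$. By Proposition 6.1, that theorem applies to $U_h$ with $M_1=CM$. Estimate (6.2) follows from

$$U-\mathcal I_{\Lambda_n}U_r=(U_h-\mathcal I_{\Lambda_n}U_h)+(U-U_h)+\mathcal I_{\Lambda_n}(U_h-U_r).$$

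Integration gives the bound for the expectation. The width estimate holds because $\mathcal I_{\Lambda_n}U_h$ takes its values in the span of at most $n$ snapshots. ∎

**Remark 6.1.** In Examples 1 and 2, one can take $b_j$ proportional to $\|\psi_j\|_{C^{0,1/2}}+\|\mathbf h_j\|_H$, independently of $\alpha$, provided these numbers are $\tau$-summable. In the affine case we also need $1/\nu(y)$ to be uniformly bounded in $C^{0,1/2}$.

**Remark 6.2.** For the problem in Theorem 5.1(ii), suppose that polynomials of degree $n$ approximate $U$ uniformly on $[-1,1]$ with error $O(e^{-cn})$. By Bernstein's theorem, $U$ is then holomorphic in $|z|<\sinh c$, so $c\le C\alpha_j^{(1-2s)/4}$. Theorem 4.2 and Example 2 show that a rate of this order is attained.

## 7. Concluding remarks

For a spatially constant random viscosity, the analytic region of the optimal solution does not shrink as the regularization parameter tends to zero. For viscosity fields, uniformity in $\alpha$ holds in the Hölder classes of exponent $s\ge1/2$. Below this threshold, the radius about a constant viscosity has the exact order $\alpha^{(1-2s)/4}$.

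Our analysis does not cover control constraints or controls that must be independent of the realization. We have also not estimated how the finite element and reduced basis terms in (6.2) depend on $\alpha$.
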